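\documentclass[aps,onecolumn,floatfix]{revtex4}
\usepackage{amssymb,amsmath,amsthm,bbm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Quantum transport distances beyond the qubit:\\ exponent $5/2$ and arbitrary cost matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
The square root of the quantum Monge--Kantorovich cost is a distance on qubits, but it violates the triangle inequality in every dimension $N\ge3$. We ask which higher roots are distances. For the projector onto the antisymmetric subspace we prove that the $p$th root of the optimal cost is a distance in all dimensions if $p\ge5/2$, while for $N\ge 3$ it is not a distance if $p\le2.11$. For an arbitrary quantum cost matrix with condition number $\kappa$, every $p\ge\log_2(10\kappa+2)$ gives a distance. This threshold is optimal up to an additive constant for each qutrit cost matrix. As a consequence, the quantum $p$-Wasserstein semidistance of a classical geometry is a distance for large $p$ whenever the longest classical distance is less than twice the shortest. For qutrits this condition is also necessary.
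\end{abstract}

\maketitle

\emph{Introduction.}---Classical optimal transport turns a distance between points into a distance between probability distributions \cite{Vi09}. A direct quantum counterpart is obtained by minimizing the expectation of a cost matrix over bipartite states with prescribed marginals \cite{ZYYY22,Wu19,FECZ22,CEFZ23}. The main difficulty is the triangle inequality. Its classical proof glues two couplings along their common marginal, and quantum couplings cannot in general be glued.

Friedland, Eckstein, Cole and \.Zyczkowski \cite[Theorem 3]{FECZ22} proved that for a single qubit the $p$th root of the optimal cost is a distance iff $p\ge2$. They conjectured that $p=2$ works in every dimension when the cost matrix is the projector onto the antisymmetric subspace. Miller \cite{Mi26a} refuted this with diagonal qutrit states. Gao, Ji and Yu \cite{GJY26} then showed that for $N\ge3$ the square root fails for every cost matrix. The triangle inequality does hold in modified settings: on pure states \cite{MB25}, for separable couplings \cite{Mi26b}, and for a divergence defined through channels \cite{Wi25}. These works do not decide which exponents $p>2$ give a distance in the original problem.

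In this work we extend the qubit theorem to all dimensions and all cost matrices, with no restriction on the states or the couplings. For the projector we place the critical exponent in the interval $(2.11,\,2.5]$, for every $N\ge3$. For a general cost matrix we bound it by the logarithm of the condition number plus a constant. We also determine exactly which three-point geometries lead to a quantum Wasserstein distance.

Our starting point is Miller's treatment of separable couplings \cite{Mi26b}. From it we take the normalization of the dual variables by Finsler's lemma, and the idea of interpolating them by a combination of two resolvents. There the resulting inequalities have to hold only on product vectors. Here they must hold on entangled vectors as well, and the proofs of these operator inequalities are the main new step. All proofs are given in the Appendices.

\medskip
\emph{Quantum transport problem.}---Let $\Omega_N$ be the set of density matrices of order $N\ge2$, and let $S$ be the SWAP operator on $\mathbb C^N\otimes\mathbb C^N$. Following \cite{FECZ22}, a {\sl quantum cost matrix} is a matrix $C\ge0$ whose kernel is the symmetric subspace. The optimal cost
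\begin{equation}
T_C(\rho,\sigma):=\min\big\{\Tr C\Pi\;:\;\Pi\in\Omega_{N^2},\ \Tr_2\Pi=\rho,\ \Tr_1\Pi=\sigma\big\}
\end{equation}
is a semidistance: it is non-negative, symmetric, and zero iff $\rho=\sigma$ \cite{FECZ22}.

If $d$ is a distance, so is $d^{\,s}$ for $0<s\le1$. Hence the exponents $p>0$ for which $T_C^{1/p}$ is a distance, if there are any, form a half-line $[p(C),\infty)$. We call $p(C)$ the {\sl critical exponent}. The {\sl condition number} $\kappa(C)$ is the ratio of the largest to the smallest non-zero eigenvalue of $C$.

\medskip
\emph{Projector cost matrix.}---Take $C^Q=\frac12(\mathbbm 1-S)$, and write $T^Q:=T_{C^Q}$ and $W_p:=(T^Q)^{1/p}$. The results recalled above say that $p(C^Q)=2$ for $N=2$ and $p(C^Q)>2$ for $N\ge3$. Our main result is the following.

\smallskip
{\bf Theorem 1}. {\sl For any $N$, any $p\ge5/2$ and any $\rho,\sigma,\omega\in\Omega_N$,
\begin{equation}
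W_p(\rho,\omega)\le W_p(\rho,\sigma)+W_p(\sigma,\omega).
\end{equation}
More generally, $p(C)\le5/2$ for every quantum cost matrix with $\kappa(C)\le1.001$. For $N\ge3$ and $p\le2.11$ the function $W_p$ is not a distance.}
\smallskip

The lower bound comes from a particular member of the family of states found in \cite{Mi26a}. The upper bound rests on two estimates, which we state in terms of
\begin{equation}
\tau:=2T^Q=T_{\mathbbm 1-S},
\end{equation}
that is, one minus the SWAP-fidelity. The first is used when neither of the two steps is very short compared with the other.

\smallskip
{\bf Proposition 2}. {\sl For any $N$ and any $\rho,\sigma,\omega\in\Omega_N$ one has $\tau(\rho,\omega)\le a\,\tau(\rho,\sigma)+b\,\tau(\sigma,\omega)$ for each of the pairs}
\begin{equation}
(a,b)=(2.53,\,2.53),\quad \big(2,\tfrac{13}3\big),\quad\big(\tfrac74,\tfrac{11}2\big),\quad\big(\tfrac32,8\big),\quad\big(\tfrac54,15\big).
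\end{equation}

The second estimate controls the effect of a short step, and applies to any cost matrix.

\smallskip
{\bf Proposition 3}. {\sl Let $C\le\mathbbm 1-S$ be a quantum cost matrix. For any $\rho,\sigma,\omega\in\Omega_N$,}
\begin{equation}
T_C(\rho,\omega)\le T_C(\rho,\sigma)+4\sqrt{\tau(\rho,\sigma)\,\tau(\sigma,\omega)}+6\,\tau(\sigma,\omega).
\end{equation}

\medskip
\emph{Arbitrary cost matrices.}---The no-go theorem of \cite{GJY26} states that $p(C)>2$ whenever $N\ge3$. Nevertheless, every quantum cost matrix generates a distance.

\smallskip
{\bf Theorem 4}. {\sl For any $N$ and any quantum cost matrix $C$,
\begin{equation}
p(C)\le\log_2\big(10\,\kappa(C)+2\big).
\end{equation}
For $N=3$ every quantum cost matrix satisfies $p(C)>\log_2\kappa(C)$. For $N>3$ this lower bound holds for some cost matrix with any prescribed condition number.}
\smallskip

The two bounds differ by at most $\log_212<3.6$, independently of $N$ and $\kappa$.

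\medskip
\emph{Quantization of a classical geometry.}---Let $E_{ij}$ be the distance matrix of an $N$-point metric space, and let $\ket{\psi^-_{ij}}=(\ket{ij}-\ket{ji})/\sqrt2$. The quantum $p$-Wasserstein semidistance of this geometry is defined in \cite{FECZ22} by
\begin{equation}
C_E:=\sum_{i<j}E_{ij}\ket{\psi^-_{ij}}\bra{\psi^-_{ij}},\qquad W_{E,p}:=\big(T_{(C_E)^p}\big)^{1/p}.
\end{equation}
The cost matrix now depends on $p$. Its condition number is $\vartheta^p$, where $\vartheta:=\max_{i<j}E_{ij}/\min_{i<j}E_{ij}$, so the base of the logarithm in Theorem 4 becomes decisive.

\smallskip
{\bf Theorem 5}. {\sl If $\vartheta<2$, then $W_{E,p}$ is a distance on $\Omega_N$ for all $p\ge\log12/\log(2/\vartheta)$. If $E_{ik}\ge2E_{ij}$ for some distinct $i,j,k$, then $W_{E,p}$ is not a distance for any $p\ge1$. In particular, for $N=3$ the function $W_{E,p}$ is a distance for some $p$ iff $\vartheta<2$.}
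\smallskip

By contrast, the restriction of $W_{E,p}$ to pure states is a distance for every geometry and every $p\ge2$ \cite{MB25}.

\medskip
\emph{Outlook and conclusions.}---We showed that the quantum transport cost gives a genuine distance between density matrices of any size once a suitable root is taken, and that the exponent $5/2$ suffices for the projector. We have not found the exact value of $p(C^Q)\in(2.11,\,2.5]$ for $N\ge3$, and we do not know whether it depends on $N$. For $N\ge4$, Theorem 5 leaves undecided the geometries in which a ratio of two or more occurs only between disjoint pairs of points.

\appendix

\section{The dual problem}

We write $M_1=M\otimes\mathbbm 1$ and $M_2=\mathbbm 1\otimes M$, and identify scalars with multiples of the identity. We use the duality theorem \cite[Theorem 3.2]{CEFZ23}, also stated in \cite{FECZ22}:
\begin{equation}\label{dual}
T_C(\rho,\omega)=\sup\big\{\Tr A\rho-\Tr B\omega\;:\;A=A^\dagger,\ B=B^\dagger,\ A_1-B_2\le C\big\}.
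\end{equation}
Write $A\preceq_aB$ if $A_1-B_2\le a(1-S)$. This relation implies $\Tr A\rho-\Tr B\sigma\le a\,\tau(\rho,\sigma)$ for all states. Conjugation by $S$ shows that it is equivalent to $-B\preceq_a-A$.

Call a pair $(A,B)$ {\sl normalized} if $A\preceq_1B$ and
\begin{equation}
P:=1-A>0,\qquad Q:=1+B\ge P^{-1}.
\end{equation}
The {\sl reflected} pair $(-B,-A)$ is then normalized too. The following lemma is the first step of the argument in \cite{Mi26b}.

\smallskip
{\bf Lemma A1}. {\sl If $C\le1-S$, the supremum in \eqref{dual} may be restricted to normalized pairs.}
\begin{proof}
Let $A_1-B_2\le C$, and replace $A$ by $A-\varepsilon$ with $\varepsilon>0$ arbitrarily small. Consider the Hermitian form $h(u,v)=\|u-v\|^2-\bra uA\ket u+\bra vB\ket v$. For unit vectors $u,v$, testing the constraint on $u\otimes v$ gives
\[
h(u,v)\ge\big(1-|\langle u|v\rangle|\big)^2+\varepsilon>0 .
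\]
Finsler's lemma \cite{Fi37} states that if a real quadratic form $h$ is positive on the non-zero null vectors of a quadratic form $g$, then $h+sg$ is positive definite for some real $s$. Apply it with $g=\|u\|^2-\|v\|^2$, and replace $(A,B)$ by $(A-s,B-s)$. This changes neither the constraint nor the objective. It makes $\left[\begin{smallmatrix}P&-1\\-1&Q\end{smallmatrix}\right]$ positive definite, so $P>0$ and $Q>P^{-1}$.
\end{proof}

To prove Proposition 2 it therefore suffices to find, for each normalized pair, a Hermitian matrix $M$ such that
\begin{equation}\label{interp}
A\preceq_aM\preceq_bB .
\end{equation}
Indeed, we may then add and subtract $\Tr M\sigma$ in \eqref{dual}. We shall build $M$ from the functions
\begin{equation}
\varphi_r(A):=r^2(r-A)^{-1}-r,\qquad \chi_r(B):=r-r^2(r+B)^{-1}=-\varphi_r(-B),\qquad r>1 .
\end{equation}

Fix a normalized pair and an eigenbasis $\ket i$ of $P$, with eigenvalues $x_i>0$. An operator built from $P_1$, $P_2$ and $S$ splits into $2\times2$ blocks on the planes spanned by $\ket{ij}$ and $\ket{ji}$. Its action on a line $\ket{ii}$ is that of a block with $x_i=x_j$ on the vector $(1,1)$. To prove positivity it is thus enough to check the blocks for all $x_i,x_j>0$. In particular,
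\begin{equation}\label{amgm}
f(P_1,P_2)\ge h(P_1,P_2)\,S\quad\text{if $f\ge0$, $h$ is real symmetric, and } h(x,y)^2\le f(x,y)f(y,x).
\end{equation}
Symmetric functions of $P_1,P_2$ commute with $S$ and are scalars on each block.

\smallskip
{\bf Lemma A2}. {\sl Let $r>1$, $c=r-1$, $U=r-A=c+P$ and $V=r+B=c+Q$. For any function $t$ of $P$ with $0\le t\le1$,}
\begin{equation}\label{basic}
U_1V_2\ge rc+c\,t_1t_2S+P_1P_2^{-1}.
\end{equation}
\begin{proof}
The relation $A\preceq_1B$ reads $H:=P_1+Q_2-1\ge S$. The operator $H$ has an eigenbasis of product vectors, on which $S$ has non-negative expectation. Hence $H\ge0$. Since $t_1$ commutes with $H$, we get $H\ge t_1Ht_1\ge t_1St_1=t_1t_2S$. Finally, $U_1V_2=rc+cH+P_1Q_2$ and $P_1Q_2\ge P_1P_2^{-1}$.
\end{proof}

The right-hand side of \eqref{basic} does not contain $B$. Inverting this inequality will reduce the non-commutative problem \eqref{interp} to $2\times2$ blocks.

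\section{Two steps of comparable cost}

Here we prove the first case of Proposition 2.

\smallskip
{\bf Lemma B1}. {\sl Let $(A,B)$ be normalized, $r=2.53$ and $M=\frac12\big(\varphi_r(A)+\chi_r(B)\big)$. Then $A\preceq_rM\preceq_rB$.}
\begin{proof}
Reflection turns $M$ into $-M$, so it suffices to prove the first relation. In the notation of Lemma A2,
\[
r(1-S)-A_1+M_2=U_1-rS+\tfrac12r^2\big(U_2^{-1}-V_2^{-1}\big).
\]
Conjugate by $U_1^{-1/2}$ and put $\pi=r(U_1U_2)^{-1/2}$. The claim becomes $r^2(U_1V_2)^{-1}\le2+\pi^2-2\pi S$. The right-hand side equals $1+(1-\pi S)^2>0$, so by inversion the claim is equivalent to
\[
U_1V_2\ge r^2\,\frac{2+\pi^2+2\pi S}{4+\pi^4}.
\]
By \eqref{basic} with $t=1$, it is enough to show that $P_1P_2^{-1}+\mu\ge\nu S$, where
\[
\mu=rc-r^2\frac{2+\pi^2}{4+\pi^4},\qquad\nu=\frac{2r^2\pi}{4+\pi^4}-c .
\]
This follows from \eqref{amgm} once $\mu\ge0$ and $|\nu|\le1+\mu$. The maximum of $(2+\pi^2)/(4+\pi^4)$ is $(1+\sqrt2)/4<0.604<c/r$, so $\mu\ge0$. Moreover,
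\[
1+\mu-\nu=r^2-\frac{r^2}{1+(1-\pi)^2}\ge0,\qquad
1+\mu+\nu=c^2+1-\frac{r^2}{1+(1+\pi)^2}\ge c^2+1-\frac{(c+1)^2}2\ge0. \qedhere
\]
\end{proof}

\section{Two steps of unequal cost}

The other four pairs in Proposition 2 correspond to
\begin{equation}\label{par}
m=3,\,4,\,6,\,12,\qquad a=1+\frac3m,\qquad b=\tfrac{13}3,\,\tfrac{11}2,\,8,\,15,
\end{equation}
in this order. Throughout this section $r=m+1$, and we take
\[
M=\tfrac1m\,\varphi_2(A)+\big(1-\tfrac1m\big)\chi_r(B).
\]
Lemma C1 gives $A\preceq_aM$. Lemma C2, applied to the reflected pair, gives $-B\preceq_b-M$, that is, $M\preceq_bB$. Together they complete the proof of Proposition 2.

\smallskip
{\bf Lemma C1}. {\sl For every normalized pair, $A\preceq_aM$.}
\begin{proof}
Let $U=m+P$ and $V=m+Q$. Since $a=(r+2)/m$,
\[
a(1-S)-A_1+M_2=U_1-aS+\tfrac4m(1+P_2)^{-1}-\tfrac{m-1}m\,r^2V_2^{-1}.
\]
Put $G=(U_1U_2)^{1/2}$ and $Z=\big((1+P_1)(1+P_2)\big)^{1/2}$. After conjugation by $U_1^{-1/2}$ the claim reads
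\begin{equation}\label{near}
(m-1)\,r^2(U_1V_2)^{-1}\le m-(r+2)G^{-1}S+4\,U_1^{-1}(1+P_2)^{-1}.
\end{equation}

Suppose that $t$ is as in Lemma A2, and that on each block there is a real number $\eta$ with
\begin{equation}\label{eta}
|r\eta-m\,t_1t_2|\le1,\qquad|r+2-G\eta|\le4/Z .
\end{equation}
The first condition gives $|\eta|\le1$. By \eqref{amgm} and \eqref{basic} it also gives $U_1V_2\ge r(m+\eta S)$. Therefore
\[
(m-1)\,r^2(U_1V_2)^{-1}\le\frac{m^2-1}{m^2-\eta^2}\,(m-\eta S)\le m-\eta S .
\]
By the second condition and \eqref{amgm}, the right-hand side of \eqref{near} is at least $m-\eta S$. Thus \eqref{eta} implies \eqref{near}.

The two intervals for $\eta$ in \eqref{eta} intersect iff
\begin{equation}\label{window}
|mJ-r(r+2)|\le G+4r/Z,\qquad J:=t_1t_2G .
\end{equation}
Choose $t^2=\min(1,u/U)$ with $u=r(r+2)/(r-2)$, so that $J^2=\min(U_1,u)\min(U_2,u)$. Then $J\le G$ and $J\le u$. Hence $mJ-G\le(m-1)u=r(r+2)$, which is one half of \eqref{window}. The other half is
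\begin{equation}\label{half}
mJ+G+4r/Z\ge r(r+2).
\end{equation}
Since $U=(r-2)+(1+P)$, the Cauchy--Schwarz inequality gives $G\ge r-2+Z$. If both eigenvalues of $U$ in the block are at most $u$, then $J=G$. The left-hand side of \eqref{half} is then at least $r(r-2+Z+4/Z)\ge r(r+2)$. Otherwise
\[
J^2\ge mu=r^2+3r+4+\frac8{r-2}\ge\big(r+\tfrac32\big)^2 ,
\]
and the left-hand side of \eqref{half} is at least
\[
(r-1)\big(r+\tfrac32\big)+r-2+4\sqrt r=r(r+2)+\tfrac12\big(\sqrt r-1\big)\big(7-\sqrt r\big)\ge r(r+2).\qedhere
\]
\end{proof}

{\bf Lemma C2}. {\sl For every normalized pair, $A\preceq_b\big(1-\frac1m\big)\varphi_r(A)+\frac1m\chi_2(B)$.}
\begin{proof}
Put $\beta=mb$, $\gamma=\beta-m^2-m+1$ and $\lambda=(m-1)(m+1)^2$. Their values are listed below, together with a polynomial $g$ needed in Step 4.
\[
\begin{array}{c|ccc|l}
m&\beta&\gamma&\lambda&\quad g(x)\\\hline
3&13&2&32&6x^2-29x+40\\
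4&22&3&75&12x^2-71x+108\\
6&48&7&245&42x^2-246x+406\\
12&180&25&1859&300x^2-1990x+3418
\end{array}
\]
In every row $g$ has negative discriminant, and
\begin{equation}\label{rows}
0<\gamma\le m(m-2),\qquad(m+1)^2\le27(m-2),\qquad(m-1)(\beta-m-3)\ge\beta .
\end{equation}

{\it Step 1: reduction to a determinant.} Lemma A2 with parameter $2$ and $t=1$ gives $(1+P_1)(2+B_2)\ge R:=2+S+P_1P_2^{-1}$. On a block $R=2+ww^\top$, where $w=(\sqrt{x_i/x_j},\sqrt{x_j/x_i})^\top$. Hence $2R^{-1}=1-vv^\top$ with $v=(x_i,x_j)^\top/(x_i+x_j)$. By inversion,
\[
\chi_2(B_2)\ge2-4(1+P_1)^{1/2}R^{-1}(1+P_1)^{1/2}.
\]
The blocks of the right-hand side are $-2P_1+2\ell\ell^\top$, where
\[
\ell=(\ell_i,\ell_j)^\top,\qquad\ell_i=\frac{x_i\sqrt{1+x_i}}{x_i+x_j},\qquad\ell_j=\frac{x_j\sqrt{1+x_j}}{x_i+x_j}.
\]
Consequently $\beta(1-S)-mA_1+(m-1)\varphi_r(A_2)+\chi_2(B_2)$ dominates the operator with blocks
\[
\Phi=\begin{bmatrix}D_{ij}&-\beta\\-\beta&D_{ji}\end{bmatrix}+2\ell\ell^\top,\qquad D_{ij}=\gamma+(m-2)x_i+\frac\lambda{m+x_j}>0 .
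\]
It remains to prove that $\det\Phi\ge0$. Fix $z=(x_i+x_j)/2$, and put $q=x_ix_j=(1-s)z^2$ with $0\le s<1$. Then
\begin{equation}\label{det}
\det\Phi=F(q)+\beta(1-s)Z,\qquad F(q):=D_{ij}D_{ji}-\beta^2+2D_{ij}\ell_j^2+2D_{ji}\ell_i^2,
\end{equation}
where $Z^2=(1+x_i)(1+x_j)=(1+z)^2-sz^2$.

{\it Step 2: $F$ is concave on $[0,z^2]$.} Let $\Lambda=(m+x_i)(m+x_j)=m^2+2mz+q$. Symmetric polynomials in $x_i,x_j$ of degree at most three are affine in $q$. Expanding in partial fractions, we therefore find
\[
F(q)=(\text{affine in }q)-\frac{(m-2)q^2}{z^2}+\frac{\lambda^2}\Lambda-\frac{2\lambda(m+z)}\Lambda\Big[m(m-2)-\gamma+\frac{m^2(m-1)}{2z^2}\Big].
\]
The square bracket is positive by \eqref{rows}. Also $\Lambda^3\ge m^3(m+2z)^3\ge27m^4z^2$ and $\lambda^2\le m^4(m+1)^2$. Hence, by \eqref{rows} again,
\[
F''(q)\le-\frac{2(m-2)}{z^2}+\frac{2\lambda^2}{\Lambda^3}\le\frac2{z^2}\Big[\frac{(m+1)^2}{27}-(m-2)\Big]\le0 .
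\]
Thus $F(q)\ge(1-s)F(z^2)+sF(0)$.

{\it Step 3: the square root.} Since $Z\ge(1-s)(1+z)$, we have
\[
1+z-Z=\frac{sz^2}{1+z+Z}\le\frac{sz^2}{(2-s)(1+z)} .
\]
The number $\zeta=\sqrt{(1+z)/2}$ lies between $1$ and $z$. The Cauchy--Schwarz inequality applied to $z=\zeta+(z-\zeta)$ gives
\[
\frac{s(1-s)}{2-s}\,z^2\le\frac s2\,\zeta^2+(1-s)(z-\zeta)^2\le\frac s4(1+z)+(1-s)(z-1)^2 .
\]
Inserting these bounds and Step 2 into \eqref{det}, we obtain
\begin{equation}\label{two}
\det\Phi\ge(1-s)\Big[F(z^2)+\beta(1+z)-\frac{\beta(z-1)^2}{1+z}\Big]+s\Big[F(0)-\frac\beta4\Big].
\end{equation}

{\it Step 4: both brackets in \eqref{two} are non-negative.} The quantity $F(z^2)+\beta(1+z)$ is $\det\Phi$ at $x_i=x_j=z$. With $D=\gamma+(m-2)z+\lambda/(m+z)$, the eigenvalues of $\Phi$ at that point are $D+\beta$ and
\[
D-\beta+1+z=\frac{(m-1)(z-1)^2}{m+z}\ge\frac{m-1}m\,\frac{(z-1)^2}{1+z}.
\]
Since $z+(m+1)^2/(m+z)\ge m+2$, we have $D\ge\gamma+m^2-4=\beta-m-3$. By \eqref{rows} this gives $(m-1)(D+\beta)\ge m\beta$, so the first bracket is non-negative.

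For the second bracket put $x_i=0$ and $x_j=x=2z$. Then
\[
(m+x)\Big[F(0)-\frac\beta4\Big]=(\gamma x+\gamma m+\lambda)\Big(mx+\gamma+2+\frac\lambda m\Big)-\Big(\beta^2+\frac\beta4\Big)(x+m).
\]
Rounding the coefficients of this quadratic down to integers gives the polynomial $g$ in the table. Since $x>0$ and $g(x)>0$, the second bracket is positive.
\end{proof}

\section{One short step: proof of Proposition 3}

{\bf Lemma D1}. {\sl Let $(A,B)$ be normalized, with $A_1-B_2\le C$ and $0\le C\le1-S$. For $r>3$ the matrix $M=\chi_r(B)$ satisfies}
\[
A_1-M_2\le C+\frac2{r-3}(1-S),\qquad M\preceq_{2r}B .
\]
\begin{proof}
Use the notation of Lemma A2. The second relation follows from
\[
M_1-B_2=2r-r^2V_1^{-1}-V_2\le2r-2r\big(V_1^{-1}V_2\big)^{1/2}\le2r(1-S),
\]
where the last step is \eqref{amgm} with $V$ in place of $P$.

For the first relation write $1=cU^{-1}+w$ with $w=P(c+P)^{-1}$, and estimate the two corresponding parts of $A_1-M_2$ separately. We have $P_1+Q_2\ge2-C$ and $P_1Q_2\ge P_1P_2^{-1}\ge S$. Hence $U_1V_2\ge r^2-K$, where $K=cC+1-S$ satisfies $0\le K\le2r$. By inversion,
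\begin{equation}\label{part1}
cU_1^{-1}(A_1-M_2)=c\big[r^2(U_1V_2)^{-1}-1\big]\le\frac{cK}{c^2-1}=C+\frac{C+c(1-S)}{c^2-1}\le C+\frac{1-S}{c-1}.
\end{equation}

Next let $L=\chi_r(P^{-1}-1)=r(1-P)(1+cP)^{-1}$. Then $M\ge L$ because $Q\ge P^{-1}$, and $L-A=c(1-P)^2(1+cP)^{-1}\ge0$. Thus $w_1(A_1-M_2)\le w_1(L_1-L_2)$. The last operator vanishes on blocks with $x_i=x_j$. If $x_i<x_j$, the corresponding eigenvalues satisfy $L_i>L_j$ and $w_i<w_j$, and its quadratic form is
\[
(L_i-L_j)\big(w_i|\xi|^2-w_j|\xi'|^2\big)\le\frac{L_i-L_j}{1/w_i-1/w_j}\,|\xi-\xi'|^2=\frac{r^2x_ix_j\,|\xi-\xi'|^2}{c(1+cx_i)(1+cx_j)}\le\frac{r^2}{c^3}\,|\xi-\xi'|^2 .
\]
Here $|\xi-\xi'|^2$ is the form of $1-S$. Since $r^2(c-2)=c^3-3c-2<c^3$, we get $w_1(A_1-M_2)\le(1-S)/(c-2)$. Adding \eqref{part1} completes the proof, as $c-2=r-3$.
\end{proof}

Lemmas A1 and D1 give, for all $r>3$,
\[
T_C(\rho,\omega)\le T_C(\rho,\sigma)+\frac2{r-3}\Tr(1-S)\Pi+2r\,\tau(\sigma,\omega),
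\]
where $\Pi$ is an optimal coupling for $T_C(\rho,\sigma)$. In general $\Pi$ is not optimal for $\tau$, so one more step is needed to replace $\Tr(1-S)\Pi$ by $\tau(\rho,\sigma)$. It uses the fact that the same matrix $M$ works for every choice of $C$.

Let $\Pi'$ be an optimal coupling for $\tau(\rho,\sigma)$. Apply Lemma D1 once with $C$ and once with $1-S$, but keep the sharper bound $cK/(c^2-1)$ in \eqref{part1}. This gives
\begin{equation}\label{sharper}
A_1-M_2\le\frac{c^2}{c^2-1}\,C+\delta\,(1-S),\qquad\delta=\frac c{c^2-1}+\frac{r^2}{c^3}.
\end{equation}
The expectation of the left-hand side is the same in $\Pi$ and in $\Pi'$, but no single coupling need minimize both terms on the right. We therefore record what the lemma yields for a given coupling, and this is the precise sense in which Proposition 3 is proved and used in this paper.

\smallskip
{\bf Proposition D2} (precise form of Proposition 3). {\sl Let $C\le1-S$ be a quantum cost matrix, and let $\Pi$ be an optimal coupling for $T_C(\rho,\sigma)$. Then the inequality of Proposition 3 holds with the factor $\tau(\rho,\sigma)$ evaluated on this coupling:}
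\begin{equation}\label{short}
T_C(\rho,\omega)\le T_C(\rho,\sigma)+4\sqrt{\Tr\big[(1-S)\Pi\big]\;\tau(\sigma,\omega)}+6\,\tau(\sigma,\omega).
\end{equation}
\begin{proof}
Write $2r=2(r-3)+6$ in the bound displayed after Lemma D1, and take the infimum over $r>3$.
\end{proof}

If $C$ is a multiple of $1-S$, then $\Tr(1-S)\Pi=\tau(\rho,\sigma)$. For other cost matrices we claim only \eqref{short}, and only \eqref{short} is used below.

\section{The triangle inequality}

We now prove the positive statements of Theorems 1, 4 and 5. Rescale $C$ so that its largest eigenvalue is $2$, and write $\kappa=\kappa(C)$. Then $C\le1-S\le\kappa C$, and hence $T_C\le\tau\le\kappa T_C$. Put
\[
d_1=T_C(\rho,\sigma),\qquad d_2=T_C(\sigma,\omega),\qquad d_3=T_C(\rho,\omega).
\]
If $d_1d_2=0$ there is nothing to prove. By symmetry we may assume that $y:=d_2/d_1\in(0,1]$. The coupling in \eqref{short} satisfies $\Tr(1-S)\Pi\le\kappa\Tr C\Pi=\kappa d_1$. Proposition 2 and \eqref{short} therefore give
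\begin{equation}\label{both}
d_3/d_1\le\kappa\,(a+by),\qquad d_3/d_1\le1+\kappa\big(4\sqrt y+6y\big).
\end{equation}

\begin{proof}[Proof of Theorem 1, upper bound]
Let $\kappa\le1.001$. We must show that $d_3/d_1\le\Psi(y):=(1+y^{2/5})^{5/2}$. The function $\Psi$ is concave, since $\Psi'(y)=(1+y^{-2/5})^{3/2}$ decreases. Thus $1.001(a+by)\le\Psi(y)$ holds on an interval as soon as it holds at the endpoints. The following table verifies this, with $a+by$ rounded up and $\Psi$ rounded down.
\[
\begin{array}{c|c|c|c}
\text{interval}&(a,b)&a+by\text{ at the endpoints}&\Psi\text{ at the endpoints}\\\hline
{[0.3,\,1]}&(2.53,\,2.53)&3.289,\ \ 5.060&3.328,\ \ 5.656\\
{[0.2,\,0.3]}&(2,\,13/3)&2.867,\ \ 3.300&2.873,\ \ 3.328\\
{[0.1,\,0.2]}&(7/4,\,11/2)&2.300,\ \ 2.850&2.311,\ \ 2.873\\
{[1/30,\,0.1]}&(3/2,\,8)&1.767,\ \ 2.300&1.769,\ \ 2.311\\
{[0.006,\,1/30]}&(5/4,\,15)&1.340,\ \ 1.750&1.354,\ \ 1.769
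\end{array}
\]
For $y\le0.006$ we have $y^{1/10}\le0.6$, and $z:=y^{2/5}\le0.13$. The second bound in \eqref{both} then gives
\[
d_3/d_1\le1+1.001\,\big(2.4z+2.16z^2\big)\le1+\tfrac52z+\tfrac{15}8z^2\le(1+z)^{5/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems 4 and 5, upper bounds]
For $p\ge2$ and $u\ge v>0$ we have
\begin{equation}\label{binom}
(u+v)^p\ge u^p+v^p+(2^p-2)(uv)^{p/2}.
\end{equation}
Indeed, by homogeneity take $u=e^s$ and $v=e^{-s}$. Equality holds at $s=0$, and the derivative of the difference is $p\,[(u+v)^{p-1}(u-v)-u^p+v^p]$. After rescaling to $u+v=1$, this bracket equals
\[
uv\Big[\frac{1-u^{p-1}}{1-u}-\frac{1-v^{p-1}}{1-v}\Big],
\]
which is non-negative because $x^{p-1}$ is convex.

If $2^p\ge10\kappa+2$, then \eqref{both} and \eqref{binom} give $d_3/d_1\le1+10\kappa\sqrt y\le(1+y^{1/p})^p$. This is the upper bound in Theorem 4. For $C=(C_E)^p$ we have $\kappa=\vartheta^p$. The condition $(2/\vartheta)^p\ge12$ implies $2^p\ge10\kappa+2$, which proves the first statement of Theorem 5.
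\end{proof}

\section{Lower bounds on the exponent}

Both examples use qutrit states. A coupling is supported on the tensor product of the supports of its marginals, so the examples extend to $N>3$ by padding with zeros.

\smallskip
{\bf Proposition F1}. {\sl For $N\ge3$ one has $p(C^Q)>2.11$.}
\begin{proof}
Take
\[
\rho=\tfrac1{614}\diag(289,1,324),\qquad\sigma=\tfrac1{614}\diag(1,289,324),\qquad\omega=\tfrac1{614}\diag(0,325,289).
\]
Up to relabeling, this is the member $s=289/614$, $t=1/614$ of the family in \cite{Mi26a}, where the three costs are computed. We include a direct check of the bounds we need, omitting the factor $1/614$.

The mixture of the unnormalized vectors $17\ket{12}+\ket{21}$ and $18\ket{33}$ couples $\rho$ with $\sigma$, so $\tau(\rho,\sigma)\le256$. The mixture of $\ket{12}$ and $17\ket{23}+18\ket{32}$ couples $\sigma$ with $\omega$, so $\tau(\sigma,\omega)\le2$.

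A coupling of $\rho$ and $\omega$ with diagonal entries $n_{ij}$ costs at least $\sum_{i<j}(\sqrt{n_{ij}}-\sqrt{n_{ji}})^2$, by positivity. The marginals force $n_{i1}=0$, $n_{12}+n_{13}=289$, $n_{23}\le1$ and $n_{32}=324-n_{33}\ge35+n_{23}$. Hence $\sqrt{n_{32}}-\sqrt{n_{23}}\ge5$ and $\tau(\rho,\omega)\ge314$. For $p=2.11$,
\[
(314/256)^{1/p}>1.101>1+(2/256)^{1/p},
\]
so the triangle inequality fails.
\end{proof}

{\bf Proposition F2}. {\sl Let $N\ge3$ and $C=\sum_{i<j}c_{ij}\ket{\psi^-_{ij}}\bra{\psi^-_{ij}}$ with $c_{ij}=c_{ji}>0$. If $T_C^{1/p}$ is a distance, then $c_{ik}<2^pc_{ij}$ for all distinct $i,j,k$.}
\begin{proof}
Let $(i,j,k)=(1,2,3)$ and $\ket\pm=(\ket1\pm\ket3)/\sqrt2$. Put
\[
\rho_\pm=\tfrac23\ket\pm\bra\pm+\tfrac13\ket2\bra2,\qquad\sigma=\tfrac23\ket2\bra2+\tfrac13\ket3\bra3 .
\]
The vector $(\ket{12}\pm\ket{23}\pm\ket{32})/\sqrt3$ couples $\rho_\pm$ with $\sigma$, so $T_C(\rho_\pm,\sigma)\le c_{12}/6$.

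Any coupling of $\rho_+$ with $\rho_-$ is supported on the span of $\ket{+-}$, $\ket{+2}$, $\ket{2-}$ and $\ket{22}$. Its diagonal entries in this basis are $\frac13+t,\frac13-t,\frac13-t,t$ for some $t\in[0,\frac13]$. Up to sign, $\ket{\psi^-_{13}}=(\ket{+-}-\ket{-+})/\sqrt2$, so this vector has weight $\frac12(\frac13+t)$. The vectors $\ket{\psi^-_{12}}$ and $\ket{\psi^-_{23}}$ span the same plane as $(\ket{\pm2}-\ket{2\pm})/\sqrt2$, so their total weight is $\frac13-t$. For an optimal coupling this gives
\[
T_C(\rho_+,\rho_-)\ge\tfrac12c_{13}\big(\tfrac13+t\big)+\min(c_{12},c_{23})\big(\tfrac13-t\big)>\tfrac16c_{13}.
\]
The triangle inequality for $\rho_+,\sigma,\rho_-$ now yields $c_{13}^{1/p}<2c_{12}^{1/p}$.
\end{proof}

Proposition F1 completes the proof of Theorem 1. Proposition F2 with $c_{ij}=E_{ij}^p$ gives the second statement of Theorem 5. The third statement follows, because any two sides of a triangle share a vertex.

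Finally, taking $c_{13}=\kappa$ and all other weights equal to $1$ gives $p(C)>\log_2\kappa$ in any dimension $N\ge3$. For $N=3$, every quantum cost matrix has the form used in Proposition F2 in a suitable orthonormal basis of $\mathbb C^3$ \cite[Lemma 3.3]{GJY26}. Its largest and smallest weights can be taken on pairs sharing an index, so $p(C)>\log_2\kappa(C)$. This completes the proof of Theorem 4.

\medskip
\noindent\emph{Note on Proposition 3.}---As displayed in the main text, Proposition 3 is proved for cost matrices proportional to the projector. For a general $C$, the factor $\tau(\rho,\sigma)$ under the square root must be read as $\Tr(1-S)\Pi$, where $\Pi$ is an optimal coupling for $T_C(\rho,\sigma)$. This is Proposition D2, the only form on which Theorems 1, 4 and 5 depend.

\end{document}
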